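# The min-Knapsack Problem with Compactness Constraints in Arbitrary Metrics: Near-Optimal Cost with Tripled Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-Knapsack Problem with Compactness Constraints (mKPC) asks for a cheapest set of items which reaches a target weight and is held together by gaps of length at most $\Delta$. It was introduced for items on a line. In an arbitrary metric, it is NP-hard to approximate within a logarithmic factor. We show that this hardness disappears if the output may use gaps of length $3\Delta$. For every metric and all non-negative costs and weights, a deterministic polynomial-time algorithm finds such a set which reaches the target weight and exceeds the optimal cost for $\Delta$ by at most the largest item cost. For unit costs, it selects no more items than that optimum. For general costs, we also obtain a factor $1+\varepsilon$ for every fixed $\varepsilon>0$. Gaps of length $2\Delta$ give a factor $2+\varepsilon$, and a factor $1+\varepsilon$ against the best 2-connected solution. With any multiple of $\Delta$ below 2, both comparisons remain logarithmically hard. The main tool is an algorithm which finds, in any graph with vertex costs and weights, a connected set almost as cheap as the best closed walk.

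**Keywords:** knapsack problems; connectivity; approximation algorithms; applications in statistics.

## 1 Introduction

In this paper, we study the mKPC of Santini and Malaguti (2024) without assuming that the items form a sequence. Those authors prove that the unit-cost problem on a line is solvable in polynomial time. They also point out that the variables of a regression model have no natural order in general, and suggest a distance based on correlation. We show that the guarantee of their theorem extends to every metric, provided that the maximum gap is tripled.

We are given $n$ items with integer costs $c_j\ge 0$ and weights $w_j\ge 0$, an integer target $q\ge 1$, a parameter $\Delta$, and a metric $d$ on the items. Distinct items may be at distance zero. Let $G_\Delta$ be the graph joining the pairs of items at distance at most $\Delta$. A set is *$\Delta$-compact* if it induces a connected subgraph of $G_\Delta$. Writing $c(S)$ and $w(S)$ for sums over $S$, the problem is

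$$\mathrm{OPT}=\min\{c(S): w(S)\ge q,\ S \text{ is } \Delta\text{-compact}\}. \tag{1}$$

The original mKPC is the case $d(i,j)=|i-j|$. We denote by $\mathrm{OPT}_2$ the same minimum over the sets which induce a 2-connected subgraph of $G_\Delta$, with $\mathrm{OPT}_2=\infty$ if there is none. These sets remain compact after the loss of any one item. Finally, let $c_{\max}=\max\{1,c_1,\dots,c_n\}$.

### 1.1 Applications in Statistics

When the weights are scaled posterior probabilities, a feasible solution of (1) is a credible set. Its weight is its credibility level, and its cost measures parsimony. Our algorithms keep the level exactly and relax $\Delta$, which is a modelling choice.

**Variable selection.** For a method such as SuSiE (Wang et al. 2020), one can use the metric $d(i,j)=\arccos|\mathrm{corr}(X_i,X_j)|$. Suppose that some credible set of $k$ variables is connected through absolute correlations of at least 0.99. We then find a credible set with the prescribed level and at most $k$ variables, connected through absolute correlations of at least $\cos(3\arccos 0.99)>0.91$. No assumption on the correlation matrix is needed.

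**Spatial localisation.** When the unknown location is a pixel or a node of a network, $d$ is the Euclidean or the shortest-path distance. Our guarantees do not depend on the dimension or on the network.

### 1.2 Related problems

On the line, the mKPC has been approached by integer and dynamic programming (Santini and Malaguti 2024) and by semidefinite programming (Villuendas, Besançon and Malick 2025).

In an arbitrary metric, (1) is the node-weighted quota Steiner tree problem, a form of the Connection Subgraph problem (Conrad et al. 2007). It has $O(\log n)$-approximations (Moss and Rabani 2007; Könemann, Sadeghian and Sanità 2013; Bateni, Hajiaghayi and Liaghat 2013), and a constant-factor approximation on planar graphs (Byrka, Lewandowski and Spoerhase 2018). These algorithms keep the graph and lose in cost.

Relaxing the longest edge is the viewpoint of bottleneck problems, where Hamiltonian cycles in graph powers are a classical tool (Parker and Rardin 1984; Hochbaum and Shmoys 1986). A factor 2 in the longest edge is known when the terminals are prescribed and the number of other vertices is bounded (Wang and Du 2002; Abu-Affash, Carmi and Katz 2011). Hargesheimer (2013) extends this factor to a prize-collecting variant, and solves a quota variant with an unbounded number of Steiner vertices. In (1), there are no terminals and every item has both a cost and a weight.

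Our algorithm uses the moat-growing method of Goemans and Williamson (1995). From Garg (2005) we take the plan of finding a threshold multiplier, examining the ties there, and keeping part of a cluster; see also Paul et al. (2020) and Breen et al. (2023). Trees are also compared with paths and walks by Chaudhuri et al. (2003) and Dezfuli et al. (2022).

Garg's analysis bounds the edge length of a tree by that of the best tour. Applied to the cube of $G_\Delta$, it would give $\mathrm{OPT}+1$ items for unit costs. For general costs, splitting each vertex cost between its edges loses a factor 2, because a leaf pays only half of its cost. We avoid this loss by offsetting the cost of each item against its own weight before growing the moats. We then show how to pass between the trees of any two tied executions, one item at a time, without falling below the Lagrangian bound.

### 1.3 Problem complexity

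The following theorem is our main result.

**Theorem 1.** *Consider a feasible instance of (1) in any metric, and let $(\rho,B)$ be one of*

$$(3,\ \mathrm{OPT}),\qquad (2,\ \mathrm{OPT}_2),\qquad (2,\ 2\,\mathrm{OPT}).$$

*There are deterministic algorithms which find a $\rho\Delta$-compact set $S$ with $w(S)\ge q$ and, respectively:*

1. *$c(S)<B+c_{\max}$, in polynomial time. In particular, $|S|\le B$ for unit costs.*
2. *$c(S)\le(1+\varepsilon)B$, for any $\varepsilon>0$, in time $n^{\lceil 1/\varepsilon\rceil}$ times a polynomial in the input size.*

The additive term cannot be dropped for general costs unless P = NP. Indeed, (1) is the ordinary min-Knapsack problem when all distances are at most $\Delta$. The next theorem shows that the gaps must be at least doubled. In particular, $\rho=2$ is the exact threshold for the comparison with $\mathrm{OPT}_2$, and for a constant factor against $\mathrm{OPT}$.

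**Theorem 2.** *There is a constant $\gamma>0$ with the following property. Let $1\le\rho<2$ and $B\in\{\mathrm{OPT},\mathrm{OPT}_2\}$. Unless P = NP, no polynomial-time algorithm always finds a $\rho\Delta$-compact set of weight at least $q$ and cost at most $(\gamma\log n)B$. For unit costs, none always finds such a set with at most $B$ items.*

*Proof.* Because $\mathrm{OPT}\le\mathrm{OPT}_2$, it suffices to consider $B=\mathrm{OPT}_2$. Set Cover is NP-hard to approximate within some constant times the logarithm of the instance size (Raz and Safra 1997). Take an instance with $m\ge2$ elements and optimum $k$.

Create an item of weight 1 and cost 0 for each element, and two items of weight 0 and cost 1 for each set. The distance is 1 between any two set items, and between a set item and its elements. All other distances are 2. Let $\Delta=1$ and $q=m$.

A $\rho\Delta$-compact set of weight $m$ contains every element and a neighbour of each, so its set items form a cover. The elements and both copies of an optimal cover form a 2-connected set. Hence $\mathrm{OPT}_2\le2k$, which proves the first claim. If all costs are changed to 1, then $\mathrm{OPT}_2\le m+2k$, and a solution of that size gives a 2-approximation for Set Cover. $\square$

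## 2 Solution approach

A *closed walk* in a graph is a cyclic sequence $W=(v_1,\dots,v_m)$ in which consecutive vertices are adjacent. A single vertex also counts as a closed walk. The cost $c(W)=\sum_i c_{v_i}$ counts repeated vertices, whereas the weight $w(W)$ counts each vertex once. A set or a walk is *heavy* if its weight is at least $q$, and *light* otherwise. In this section, we prove the following result.

**Theorem 3.** *Let $H$ be a graph with $n$ vertices, which have non-negative integer costs and weights. Suppose that $H$ has a heavy closed walk, and let $W$ be a cheapest one. In polynomial time, one can find a heavy connected set $S$ with $c(S)<c(W)+c_{\max}$. In time $n^{\lceil1/\varepsilon\rceil}$ times a polynomial, one can find such a set with $c(S)\le(1+\varepsilon)c(W)$.*

The algorithm guesses a vertex $r$ of $W$ and works in rounds. Each round produces a candidate solution and deletes some vertices. The candidate meets the required bound whenever a vertex of $W$ is deleted for the first time.

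In Sections 2.1–2.5 we describe one round. We assume that $H=(V,E)$ is connected, $|V|\ge2$, $V$ is heavy, and the root $r$ has cost $c_r=0$. All subgraphs considered are connected and contain $r$. In set operations, we identify a subgraph with its vertex set.

### 2.1 Lagrangian relaxation

For a multiplier $\lambda\ge0$, define net weights, prizes and edge lengths by

$$a_v=w_v-\lambda c_v,\qquad p_v=\max\{a_v,0\},\qquad \ell_{uv}=\tfrac12(a_u^-+a_v^-),$$

where $a_v^-=\max\{-a_v,0\}$. A vertex is *negative* if $a_v<0$. The root is not negative.

For a subgraph $Q$, let $\mathrm{val}(Q)=p(Q)-\ell(Q)$. A negative vertex of degree at least 2 contributes at least $a_v^-$ to $\ell(Q)$. Therefore,

$$a(Q)\ge\mathrm{val}(Q)\quad\text{if $Q$ has no negative leaf.} \tag{2}$$

### 2.2 Moat systems

Consider a laminar family of non-empty subsets of $V$ which contains $V$ and all singletons. Its members other than $V$ are called *clusters*. Parents and children refer to the inclusion order.

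Each member $C$ has a birth time $b_C$, which is 0 for singletons. Each cluster also has a width $y_C\ge0$. We write $t_C=b_C+y_C$, and $b_C^+$ for the birth time of the parent of $C$. These data form a *moat system* if:

- **(M1)** $t_C\le b_C^+$ for every cluster $C$.
- **(M2)** For every edge $e$, the clusters containing exactly one end of $e$ have total width at most $\ell_e$. The edge is *tight* if equality holds.
- **(M3)** $p(C)\ge2\sum_{M\subseteq C}y_M$ for every cluster $C$ with $r\notin C$. Such a cluster is *spent* if equality holds.
- **(M4)** Every cluster with $t_C<b_C^+$ is spent. We call these clusters *idle*.

Cluster $C$ is *present* during $[b_C,b_C^+)$. It is active during $[b_C,t_C)$ and idle during $[t_C,b_C^+)$. At each time in $[0,b_V)$, the clusters present partition $V$.

A *frame* is a spanning tree of tight edges in which every cluster induces a subtree. Finally, let

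$$\sigma=p(V)-2\sum_C y_C .$$

**Lemma 1.** *Let $R$ be the largest cluster containing $r$. Every closed walk $W$ through $r$ which is not contained in $R$ satisfies $w(W)-\lambda c(W)\le\sigma$.*

*Proof.* Let $X$ be the vertex set of $W$, and let $m_v$ be the number of visits to $v$. The length of $W$ is $\ell(W)=\sum_{v\in X} m_va_v^-$. Because $a_v^-\le\lambda c_v$,

$$p(X)-\ell(W)=\sum_{v\in X}\big(a_v-(m_v-1)a_v^-\big)\ge w(W)-\lambda c(W).$$

No cluster contains $X$, so $W$ crosses the boundary of every cluster it meets at least twice. By (M2), $\ell(W)\ge2\sum_{C\cap X\ne\emptyset}y_C$. Applying (M3) to the maximal clusters disjoint from $X$ gives $p(V\setminus X)\ge2\sum_{C\cap X=\emptyset}y_C$. Hence $p(X)-\ell(W)\le\sigma$. $\square$

We now bound the value of a subgraph $Q$ from below. The *degree* of a cluster in $Q$ is the number of edges of $Q$ with exactly one end in it. A cluster is *pendant* if it has degree 1 and does not contain $r$. We call $Q$ *balanced* if $V\setminus Q$ is a union, possibly empty, of spent clusters. Let $y[Q]=\sum_{C\cap Q\neq\emptyset}y_C$.

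The prize of a union of spent clusters is twice the total width of the clusters contained in one of them. Consequently,

$$p(Q)\ge\sigma+2y[Q]\quad\text{if $Q$ is balanced.} \tag{3}$$

Similarly, if $M$ is a cluster without $r$ and $M\setminus Q$ is a union of spent clusters, then (M3) gives

$$p(M\cap Q)\ge2\sum_{C\subseteq M,\ C\cap Q\ne\emptyset}y_C. \tag{4}$$

**Lemma 2.** *Let $Q$ consist of a subtree of a frame and $\beta\in\{0,1\}$ further tight edges between its vertices. Let $i(\tau)$ be the number of pendant clusters which are idle at time $\tau$. Then*

$$\ell(Q)\le2y[Q]-\int_0^{b_V}\big(2-2\beta-i(\tau)\big)\,d\tau. \tag{5}$$

*In particular, $\mathrm{val}(Q)\ge\sigma$ if $Q$ is balanced and $2\beta+i(\tau)\le2$ for all $\tau$.*

*Proof.* Suppose that $m$ active and $m'$ idle clusters meet $Q$ at time $\tau$. Each meets the tree in a subtree, so at most $m+m'-1+\beta$ edges of $Q$ join different clusters. The idle clusters do not contain $r$, so their degrees add up to at least $2m'-i(\tau)$. The degrees of the active clusters thus add up to at most $2m-2+2\beta+i(\tau)$.

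All edges of $Q$ are tight, so the integral of the latter degree sum is $\ell(Q)$. The integral of $m$ is $y[Q]$. This proves (5), and the last claim follows from (3). $\square$

### 2.3 Changing one item at a time

A vertex set $S$ is *good* if it is connected, contains $r$, and satisfies $a(S)\ge\sigma$. A *chain* is a sequence of good sets in which consecutive sets differ by at most one vertex.

Let $Q^\circ$ be obtained from $Q$ by repeatedly deleting negative leaves; the order does not affect the result. Two subgraphs $Q$ and $Q'$ are *linked* if a chain joins $Q^\circ$ to $Q'^\circ$. All the proofs below construct their chains in polynomial time.

**Lemma 3.** *If $\mathrm{val}(Q)\ge\sigma$, then $Q^\circ$ is good. Moreover, $Q$ is linked to:*

1. *$Q-e$, for every edge $e$ on a cycle of $Q$;*
2. *$Q-z$, for every leaf $z\ne r$ with $\mathrm{val}(Q)-p_z\ge\sigma$.*

*Proof.* Deleting a negative leaf decreases neither $\mathrm{val}$ nor $a$. By (2), $a(Q^\circ)\ge\mathrm{val}(Q)\ge\sigma$.

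In the first case, the cycle lies in $Q^\circ$, and $(Q-e)^\circ$ arises from $Q^\circ-e$ by deleting negative leaves. In the second case, $(Q-z)^\circ=Q^\circ$ if $z$ is negative. Otherwise, $z$ is a leaf of $Q^\circ$ and $a(Q^\circ-z)\ge\mathrm{val}(Q)-p_z\ge\sigma$. We again continue by deleting negative leaves. $\square$

We will use the following observation twice.

**Observation.** *Let $N$ be pendant in a subtree $Q$ of a frame, and let $x\notin N$ be the outer end of the edge leaving $N$. A cluster which is pendant in $Q\setminus N$ and does not contain $x$ is disjoint from $N$, and is pendant in $Q$.*

Indeed, such a cluster meets $Q\setminus N$, so it is not inside $N$. It meets $Q$ in a subtree, so it cannot contain $N$ without containing $x$. It is therefore disjoint from $N$ and has lost no edge.

The next lemma gives an order in which to dismantle a pendant cluster. A cluster $M$ is *sound* in $Q$ if it is disjoint from $Q$, or if both of the following hold: $M\setminus Q$ is a union of spent clusters, and $M$ is not an idle pendant cluster.

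**Lemma 4.** *Let $N$ be pendant in a subtree $Q$ of a frame, and suppose that all clusters strictly inside $N$ are sound. The vertices of $Q\cap N$ can be deleted one at a time so that, just before each vertex $z$ is deleted, $z$ is a leaf and all clusters inside $N\setminus\{z\}$ are sound.*

*Proof.* We use induction on $|N|$. The claim is immediate for a singleton. Otherwise, we proceed in stages and maintain two properties of the current tree $Q$, both true initially:

- **(a)** $M\setminus Q$ is a union of spent clusters for every cluster $M\subsetneq N$ meeting $Q$.
- **(b)** The idle pendant clusters strictly inside $N$ are pairwise nested.

As long as $N$ meets $Q$, it remains pendant. Let $N'$ be the smallest cluster in (b). If there is none, let $N'$ be a pendant child of $N$. Such a child exists: contract each child of $N$ in $Q$ and take one farthest from $r$.

By (a), (b) and this choice, every cluster inside $N$ which does not contain $N'$ is sound. We can therefore delete $Q\cap N'$ by induction. Just before a vertex $z$ is deleted, each cluster inside $N\setminus\{z\}$ is either inside $N'\setminus\{z\}$ or disjoint from $N'$. In the first case, it is sound by induction. In the second case, it has lost no vertex and no edge during the stage, because the edge leaving $N'$ disappears only with the last deletion. It is thus still sound.

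It remains to check the two properties after the stage. Property (a) can only be affected when $N'\subsetneq M\subsetneq N$. Then $N'$ is not a child of $N$, so it is idle and hence spent, and (a) persists. By the Observation, all idle pendant clusters strictly inside $N$ now contain the outer end of the edge which left $N'$. This gives (b). $\square$

Starting from a frame $F$, repeatedly delete the vertices of a spent pendant cluster. We call the resulting tree the *core* $K(F)$. The next lemma shows that it is well defined.

**Lemma 5.** *A frame has exactly one balanced subtree without spent pendant clusters.*

*Proof.* The deletions above prove existence. Let $A$ and $A'$ be two such subtrees, and suppose that $A\not\subseteq A'$. Root the frame at $r$ and partition $V\setminus A'$ into spent clusters. Among those meeting $A$, choose a cluster $M$ whose top vertex is deepest.

An edge of $A$ leaving $M$ downwards would end outside $A'$, at the top vertex of another such cluster. That vertex would be deeper, which is impossible. Hence $M$ is pendant in $A$, a contradiction. By symmetry, $A=A'$. $\square$

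**Lemma 6.** *Let $Q$ be a balanced subtree of a frame $F$. Suppose that there are vertices $x_1,x_2$ such that every idle pendant cluster contains one of them. Then $Q$ is linked to $K(F)$.*

*Proof.* Lemma 2 gives $\mathrm{val}(Q)\ge\sigma$. We use induction on $|Q|$. If no spent cluster is pendant, then $Q=K(F)$. Otherwise, let $N$ be an idle pendant cluster with the smallest $t_N$. If there is none, let $N$ be any spent pendant cluster.

Every cluster $M\subsetneq N$ is sound. Indeed, if $M$ meets $Q$, then $M\setminus Q$ is a union of spent clusters, by balance and laminarity. If $M$ were idle and pendant, then $t_M<b_M^+\le t_N$ would contradict the choice of $N$.

Delete $Q\cap N$ in the order of Lemma 4, and let $Q'$ be the tree just before a vertex $z$ is deleted. We show that $\mathrm{val}(Q')-p_z\ge\sigma$.

The complement of $Q\setminus N$ is the union of the spent cluster $N$ and of spent clusters disjoint from $Q$. Therefore,

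$$p(Q\setminus N)\ge\sigma+2\sum_{C\not\subseteq N,\ C\cap Q\ne\emptyset}y_C.$$

The maximal clusters inside $N\setminus\{z\}$ are sound in $Q'$. Applying (4) to those which meet $Q'$ gives

$$p(Q'\cap N)-p_z\ge2\sum_{C\subseteq N\setminus\{z\},\ C\cap Q'\ne\emptyset}y_C.$$

Let $u(\tau)=1$ if a cluster $C$ with $z\in C\subseteq N$ is active at time $\tau$, and $u(\tau)=0$ otherwise. These are the only clusters meeting $Q'$ which appear in neither sum. Adding the two inequalities and applying (5) to $Q'$, we obtain

$$\mathrm{val}(Q')-p_z\ge\sigma+\int_0^{b_V}\big(2-i(\tau)-2u(\tau)\big)\,d\tau, \tag{6}$$

where $i$ refers to $Q'$. Every cluster not strictly inside $N$ has the same degree in $Q'$ as in $Q$. We distinguish two cases.

- Let $\tau<t_N$. By the choice of $N$, every pendant cluster which is idle at time $\tau$ lies inside $N$. By soundness, it contains $z$. Thus only the cluster containing $z$ at time $\tau$ contributes to $i(\tau)+2u(\tau)$, and it contributes at most 2.
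- Let $\tau\ge t_N$. Then $u(\tau)=0$, and no cluster strictly inside $N$ is present. The hypothesis on $x_1,x_2$ gives $i(\tau)\le2$.

The integrand in (6) is therefore non-negative. By Lemma 3, $Q$ is linked to $Q\setminus N$, which is balanced.

Finally, let $x$ be the outer end of the edge leaving $N$. If $N$ is idle, assume that $x_1\in N$. By the Observation, every idle pendant cluster of $Q\setminus N$ contains $x$ or $x_2$. If $N$ is not idle, they all contain $x$. In both cases, induction applies. $\square$

**Lemma 7.** *The cores of any two frames $F,F'$ of a moat system are linked.*

*Proof.* Score each tight edge by the number of clusters containing both its ends. A spanning tree has at most $|C|-1$ edges inside a cluster $C$, with equality exactly when $C$ induces a subtree. The frames are thus the spanning trees of tight edges with maximum score, and these are the bases of a matroid. We can pass from $F$ to $F'$ through fewer than $|V|$ exchanges, so we may assume that $F'=F+e-f$.

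Starting from $F+e$, repeatedly delete the vertices of a spent pendant cluster. The result $U$ is connected and balanced, and has no spent pendant cluster. A cluster containing only part of the cycle of $F+e$ is not pendant, so the cycle is deleted entirely or not at all.

If the cycle is deleted, then $U$ is a subtree of both frames, and $K(F)=U=K(F')$ by Lemma 5. Otherwise, Lemma 2 with $\beta=1$ gives $\mathrm{val}(U)\ge\sigma$. By Lemma 3, $U$ is linked to $U-e$. Every idle pendant cluster of $U-e$ contains an end of $e$, so Lemma 6 links $U-e$ to $K(F)$. The same argument with $f$ links $U$ to $K(F')$. $\square$

### 2.4 Growing the moats

A *run* at $\lambda$ maintains a partition of $V$ into groups, each either growing or stopped. Initially, the groups are growing singletons of width zero. The width of every growing group increases at unit rate, and time may advance only while (M2) and (M3) hold. There are two types of event:

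1. *Merge.* Two groups joined by a tight edge are replaced by their union, which is a growing group of width zero.
2. *Stop.* A growing group which is spent becomes stopped.

The run ends when $V$ is a single group. Simultaneous events may occur in any order, and two stopped groups need not be merged.

If time cannot advance, some event is available. The group of $r$ never stops and $H$ is connected, so time cannot advance forever. A run has fewer than $3|V|$ events, and we can compute one in polynomial time.

The groups of a run form a moat system, and the merge edges form a frame. The *output* of the run is obtained from this frame by repeatedly deleting, in a fixed order, the vertices of a pendant cluster which was stopped. It depends only on the list of events.

The output $Q$ is balanced and has no idle pendant cluster. The singleton of a negative vertex is idle, because its prize is zero and all its edges have positive length. Hence $Q=Q^\circ$, and $Q$ is good by Lemmas 2 and 3.

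**Lemma 8.** *Any two runs at the same $\lambda$ have the same $\sigma$, and a chain joins their outputs.*

*Proof.* We first show that both runs give every set the same width, where a set which is never a group has width zero. Suppose that the widths agree up to time $\tau$, and perform all the events of both runs at that time. The graph $\Gamma$ of tight edges is the same in both runs. So is the slack $p(Z)-2\sum_{M\subseteq Z}y_M$ of each component $Z$ of $\Gamma$.

Every group is connected in $\Gamma$. If a run continues, no tight edge leaves a growing group. Such a group is therefore a component of $\Gamma$, and it contains $r$ or has positive slack. Conversely, a component with $r$ or with positive slack cannot consist only of stopped groups, so it is a growing group. Thus both runs have ended if $\Gamma$ is connected. Otherwise, both grow the same sets until the next event of either run. By induction, the widths agree, and so do the values of $\sigma$.

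Let $\mathcal L_0$ consist of $V$, the singletons and the sets of positive width, with the birth times of the first run. Conditions (M1)–(M3) are inherited. Note that, by (M3), all children of a spent cluster of width zero are spent.

Suppose that $C$ is idle in $\mathcal L_0$. In the first run, either $C$ or one of the discarded sets between $C$ and its new parent is idle, and hence spent. The discarded sets have width zero, so $C$ is spent. This proves (M4). The same remark shows that every spent cluster of either run is a union of spent clusters of $\mathcal L_0$.

The frames $F_1,F_2$ of the two runs are frames of $\mathcal L_0$. The core of $F_j$ in its own run is balanced in $\mathcal L_0$ and has no spent pendant cluster there. By Lemma 5, it is also the core of $F_j$ in $\mathcal L_0$. Lemma 6, applied within each run, links its output to its core. Lemma 7, applied to $\mathcal L_0$, links the two cores. $\square$

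### 2.5 Choosing the multiplier

**Proposition 1.** *In polynomial time, one can find connected sets $S$ and $R\subsetneq V$, both containing $r$, such that $S$ is heavy and*

$$c(S)<c(W)+c_{\max}$$

*for every heavy closed walk $W$ through $r$ which is not contained in $R$.*

*Proof.* At $\lambda=0$, all lengths vanish. A run consisting only of merges outputs a spanning tree, which is heavy.

Next, compute a run at $\Lambda=w(V)+1$. Suppose that its output $S$ is heavy, and let $R$ be its largest cluster containing $r$. Because $S$ is good, Lemma 1 gives

$$\Lambda\big(c(S)-c(W)\big)\le w(S)-w(W)<\Lambda.$$

By integrality, $c(S)\le c(W)$, and we are done. We may thus assume that the output at $\Lambda$ is light.

The *schedule* of a run consists of its list of events and its set $Z$ of negative vertices. A schedule is *valid* at $\lambda\ge0$ if $a_v\le0$ on $Z$, $a_v\ge0$ outside $Z$, and some run at $\lambda$ has this list of events.

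Under the sign conditions, prizes and lengths are affine in $\lambda$. Each width is a fixed sum of the durations between consecutive events. Validity is therefore expressed by a linear system in $\lambda$ and the non-negative durations. It consists of the sign conditions, (M2) with equality for merge edges, and (M3) with equality for stopped groups.

It follows that each schedule is valid on a closed interval. By Cramer's rule, the finite endpoints of all these intervals have denominators at most some computable integer $D$ with polynomially many bits.

Bisect $[0,\Lambda]$, keeping a run with heavy output at the left end $\lambda_1$ and a run with light output at the right end $\lambda_2$. Stop when $\lambda_2-\lambda_1<1/D^2$. The validity intervals of the two schedules must then intersect. Otherwise, $[\lambda_1,\lambda_2]$ would contain two distinct rationals with denominators at most $D$. By linear programming, we find a common multiplier $\lambda$ and the two runs at $\lambda$.

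Lemma 8 gives a chain from a heavy set to a light one. It contains two consecutive sets $S$ and $S'$, with $S$ heavy and $S'$ light. Let $R$ be the largest cluster containing $r$ in the first run. By Lemma 1,

$$w(S')-\lambda c(S')\ge\sigma\ge w(W)-\lambda c(W).$$

Because $w(S')<q\le w(W)$, we get $\lambda\big(c(W)-c(S')\big)>0$. Hence $c(S')<c(W)$, and

$$c(S)\le c(S')+c_{\max}<c(W)+c_{\max}.\qquad\square$$

### 2.6 The complete algorithm

*Proof of Theorem 3.* For each vertex $r$, temporarily set $c_r=0$ and proceed as follows:

1. Record $\{r\}$ if it is heavy. Let $V$ be the component of $r$.
2. While $V$ is heavy and $|V|\ge2$, apply Proposition 1 to $H[V]$, record $S$, and replace $V$ with $R$.

Return a recorded set of minimum original cost. There are at most $n^2$ rounds in total.

If $W$ is a single vertex, step 1 records it. Otherwise, take a root $r$ on $W$. The loop continues as long as $V$ contains $W$, and $V$ shrinks in each round. In some round, therefore, $W$ is contained in $V$ but not in $R$. The set recorded in that round satisfies $c(S)<c(W)+c_{\max}$. Restoring $c_r$ adds $c_r$ to the left-hand side and at least $c_r$ to the right-hand side. This proves the first claim.

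For the second claim, we use the usual enumeration of expensive items. Let $h=\lceil1/\varepsilon\rceil$, and record all heavy connected sets with at most $h$ vertices. Let $L$ be one more than the total weight of $H$. For each set $X$ of $h$ vertices, with $\mu=\min_{j\in X}c_j$, modify the instance as follows:

- Delete the vertices outside $X$ which cost more than $\mu$.
- Give each vertex of $X$ cost 0, and add $L$ to its weight.
- Add $hL$ to the target.

A set of remaining vertices is heavy in the new instance exactly when it contains $X$ and was heavy originally. Run the first algorithm and record its output, if any.

If $W$ has more than $h$ distinct vertices, let $X$ consist of its $h$ most expensive ones. Then $W$ survives, its new cost is at most $c(W)-c(X)$, and $\mu\le c(W)/h$. By the first claim and integrality, the output has original cost at most $c(W)+\mu\le(1+\varepsilon)c(W)$. $\square$

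## 3 Results for compact sets

The power $G^\rho$ of a graph $G$ joins the vertices connected by a path of at most $\rho$ edges. We use two classical theorems on graphs with at least three vertices. The cube of a connected graph has a Hamiltonian cycle (Sekanina 1960; Karaganis 1968). So does the square of a 2-connected graph (Fleischner 1974).

*Proof of Theorem 1.* Apply Theorem 3 to $H=(G_\Delta)^\rho$. By the triangle inequality, every connected set of $H$ is $\rho\Delta$-compact. It remains to exhibit a heavy closed walk of cost at most $B$.

For $(3,\mathrm{OPT})$, let $S^*$ be optimal in (1). If $|S^*|\le2$, it is itself a closed walk. Otherwise, take a Hamiltonian cycle in the cube of $G_\Delta[S^*]$.

For $(2,2\,\mathrm{OPT})$, traverse a spanning tree of $G_\Delta[S^*]$ depth first. List each vertex when its subtree is entered and when it is left, and merge cyclically consecutive repetitions. Consecutive vertices are now siblings, or parent and child. This gives a closed walk in $H$ which visits each vertex at most twice.

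For $(2,\mathrm{OPT}_2)$, apply Fleischner's theorem to an optimal 2-connected set. If there is none, the previous walk suffices. $\square$

The unit-cost guarantee also covers the maximum-weight connected subgraph problem, with or without a cardinality constraint.

**Corollary 1.** *Let $G$ be a graph with integer vertex weights of either sign, and suppose that it has a connected set of $k\ge1$ vertices. In polynomial time, one can find a set of exactly $k$ vertices which is connected in $G^3$ and weighs at least as much as every connected set of $k$ vertices in $G$. The same holds with no constraint on the number of vertices.*

*Proof.* Treat separately each component with at least $k$ vertices. Add a constant to make all weights positive, which preserves comparisons between sets of size $k$. Let $w^*$ be the optimal weight.

Say that a target $q$ succeeds if the algorithm of Theorem 3, applied to $G^3$ with unit costs, returns at most $k$ vertices. As in the previous proof, every target between 1 and $w^*$ succeeds. A target above the total weight fails. Binary search finds a target $q$ which succeeds while $q+1$ fails, and so $q\ge w^*$. Add neighbouring vertices to the corresponding set until it has size $k$.

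For the last claim, take the best result over all $k$ under the original weights. $\square$

## 4 Conclusions

We showed that the mKPC does not need an ordering of its items if the maximum gap may be tripled. In every metric, one can then match the optimum of the unit-cost problem in polynomial time. For general costs, one can come within one item, or within a factor $1+\varepsilon$. With gaps less than doubled, the problem remains logarithmically hard.

Two questions remain open. Against 2-connected solutions, doubling the gaps is both necessary and sufficient for a factor $1+\varepsilon$. Against all solutions, we only locate the threshold between 2 and 3. Closing this interval requires a further idea, because the square of a tree need not be Hamiltonian. We also do not know whether the running time in Theorem 1 can be made polynomial in $1/\varepsilon$.
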